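\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\numberwithin{cor}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\Hs}{\mathcal H}
\newcommand{\OO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{Catalan Numbers, Nonlinear Directed Chain Games and Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the open-loop Nash equilibrium of a stochastic differential game on the infinite directed chain, in which each player pays a quadratic control cost and a uniformly convex running cost $V$ of the gap to the next player. We assume that $V''$ is bounded and Lipschitz, that there is no terminal cost, and that the players start equally spaced. Although this game has no Riccati equation, we prove that the Catalan functions govern it on large scales. The feedback gain at distance $n$ equals that of an effective linear-quadratic game up to an error of order $n^{-1/2-\delta}$, uniformly in the horizon. The variance of each state is bounded uniformly in the horizon. The finite-dimensional distributions of the fluctuation field have the same Gaussian scaling limit as those of a linear-quadratic game with renormalized cost and volatility. If $V$ is analytic and not quadratic, the renormalized volatility is strictly larger than the original one.
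\end{abstract}

\bigskip
{\bf Keywords:} Catalan functions, nonlinear games on directed chain networks, homogenization, fluctuations of Nash equilibria

\section{Introduction}

The Catalan numbers $C_n=\frac1{n+1}\binom{2n}{n}$ define a probability distribution $2C_{j-1}/4^j$, $j\ge1$, with the heavy tail
\begin{equation}\label{eq:cat}
\sum_{j>n}\frac{2C_{j-1}}{4^j}=\frac{(n+1)C_n}{4^n}\sim\frac1{\sqrt{\pi n}},\qquad n\to\infty .
\end{equation}
Feng, Fouque and Ichiba \cite{FFIa,FFIb,FFI} found this distribution in the Nash equilibrium of a linear-quadratic game on a directed chain. Each player's cost involves only the next player, yet her equilibrium action responds to all the players ahead with polynomially decaying weights. As a result the variance of each state stays bounded over long times. These facts were obtained from explicit solutions of Riccati equations. We ask whether they are special to quadratic costs, and we show that they are not.

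Let $W^i$, $i\in\mathbb Z$, be independent Brownian motions, and let $\sigma>0$, $\rho\in\mathbb R$. Player $i$ controls
\[
\mathrm dX^i_t=\alpha^i_t\dd t+\sigma\dd W^i_t,\qquad X^i_0=\rho\, i,\qquad 0\le t\le T,
\]
and minimizes
\begin{equation}\label{eq:cost}
\E\int_0^T\Big(\frac12(\alpha^i_t)^2+V(g^i_t)\Big)\dd t,\qquad g^i:=X^{i+1}-X^i .
\end{equation}
We call $g^i$ the \emph{gap}. Throughout the paper we assume that
\begin{equation}\label{eq:V}
V\in C^2(\mathbb R),\qquad 0<\lambda\le V''\le\Lambda<\infty,\qquad V''\text{ is Lipschitz}.
\end{equation}
The ratio $\Lambda/\lambda$ and the volatility $\sigma$ are arbitrary. Among progressively measurable profiles with $\sup_i\E\int_0^T(\alpha^i_t)^2\dd t<\infty$ there is a unique open-loop Nash equilibrium (Proposition \ref{p:wp}). From now on $X$, $\alpha$ and $g$ refer to it.

Restart the game at time $t$ after displacing all players $j>i+n$ by the same amount. The derivative of $\alpha^i_t$ with respect to this displacement, at zero, is the \emph{gain} $K_t(i,n)$. It measures the response of player $i$ to the gap $n$ places ahead, and in general it is random.

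For $V(x)=\varepsilon x^2/2$, the equilibrium is $\alpha^i_t=-\sum_{j\ge0}\varphi^j_tX^{i+j}_t$. Here the \emph{Catalan functions} $\varphi^j$ with parameter $\varepsilon$ solve
\begin{equation}\label{eq:ric}
\dot\varphi^{\,j}_t=\sum_{k=0}^j\varphi^k_t\varphi^{j-k}_t-\varepsilon(\one_{\{j=0\}}-\one_{\{j=1\}}),\qquad \varphi^j_T=0,\qquad j\ge0 .
\end{equation}
The gain is then $K^\varepsilon_{T-t}(n):=\sum_{j=0}^n\varphi^j_t$. As $T-t\to\infty$, it tends to $\sqrt\varepsilon$ times the tail \eqref{eq:cat}.

Our main results are the next three propositions, all under assumption \eqref{eq:V}. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$.

\begin{prop}[Universality of the Catalan functions]\label{p:gain}
The limit $\Phi(\rho):=\lim\E V'(g^i_t)$, as $\min(t,T-t)\to\infty$, exists. The function $\Phi$ is continuously differentiable, and $\varepsilon:=\Phi'(\rho)\in[\lambda,\Lambda]$. For all $0\le t\le T$, $i\in\mathbb Z$ and $n\ge0$,
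\begin{equation}\label{eq:sandwich}
K^\lambda_{T-t}(n)\le K_t(i,n)\le K^\Lambda_{T-t}(n)\qquad\text{a.s.}
\end{equation}
Moreover, there is $\delta>0$, depending only on $\Lambda/\lambda$, such that the Catalan functions with parameter $\varepsilon$ satisfy
\begin{equation}\label{eq:main}
\Big\|K_t(i,n)-\sum_{j=0}^n\varphi^j_t\Big\|_q\le C(q)\,(1+n)^{-1/2-\delta}\qquad\text{for every }q<\infty,
\end{equation}
where $C(q)$ does not depend on $T,t,i,n$.
\end{prop}

Both terms on the left of \eqref{eq:main} are of order $n^{-1/2}$ for $1\le n\le(T-t)^2$, and they decay exponentially in $n/(T-t)^2$ beyond that range. So throughout the range of the interaction, the gain at a large distance is deterministic to leading order.

\begin{prop}[Bounded variance]\label{p:var}
We have $\ \sup_{T>0}\sup_{0\le t\le T}\sup_{i\in\mathbb Z}\operatorname{Var}(X^i_t)<\infty$.
\end{prop}

For $r\in[0,1]$ and a compactly supported Lipschitz function $G$, define the fluctuation field
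\[
Y_T(r,G):=T^{-3/2}\sum_{i\in\mathbb Z}G(i/T^2)\,\big(X^i_{rT}-\E X^i_{rT}\big).
\]
For $0\le r'\le r$ put $\Psi_{r,G}(r',y):=\E\,G(y-S_{r',r})$, where $S_{r',r}\ge0$ has the Laplace transform
\begin{equation}\label{eq:S}
\E e^{-\xi S_{r',r}}=\frac{\cosh((1-r)\sqrt{\varepsilon\xi})}{\cosh((1-r')\sqrt{\varepsilon\xi})},\qquad\varepsilon=\Phi'(\rho).
\end{equation}

\begin{prop}[Linear-quadratic scaling limit]\label{p:clt}
There is $\sigma_*\in[\sigma,\infty)$ such that, as $T\to\infty$, the finite-dimensional distributions of $Y_T$ converge to those of the centered Gaussian field $Y$ with
\begin{equation}\label{eq:cov}
\E\big[Y(r_1,G_1)Y(r_2,G_2)\big]=\sigma_*^2\int_0^{r_1\wedge r_2}\!\!\int_{\mathbb R}\Psi_{r_1,G_1}(r',y)\,\Psi_{r_2,G_2}(r',y)\dd y\dd r'.
\end{equation}
This is also the limit for the linear-quadratic game with running cost $\Phi'(\rho)x^2/2$ and volatility $\sigma_*$. If every level set of $V''$ has Lebesgue measure zero, in particular if $V$ is analytic and not quadratic, then $\sigma_*>\sigma$.
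\end{prop}

Corollary \ref{c:ring} transfers the last two results to the $N$-player periodic network of \cite{FFI}, in the regime $N\ge T^{2+\nu}$ with $\nu>0$.

The proofs rest on one observation. The linearized equilibrium conditions \eqref{eq:lin} form a parabolic equation in which the label of the player acts as time and physical time acts as space. This equation contains conditional expectations, but it still has a comparison principle and an energy identity (Section 2). We homogenize it with an algebraic rate in Section 3, and we iterate the result over scales in Section 4.

Let us compare with earlier work. The linear-quadratic chain, its Catalan Markov chain and its bounded variance are due to \cite{FFIa}. The convergence of the periodic Riccati system for fixed $T$ is proved in \cite{FFI}. Other linear-quadratic games on sparse networks are analyzed in \cite{LS,CR1}. For nonlinear sparse games, Neuman and Tuschmann \cite{NT} prove well-posedness, local convergence and exponential decay of correlations under a contraction condition. Cirant and Redaelli \cite{CR2} obtain exponential locality, independently of $T$, under a strong monotonicity condition. The cost \eqref{eq:cost} is invariant under a common translation of the states, and \eqref{eq:sandwich} shows that no exponential decay holds uniformly in $T$. Our results concern the $T^2$ players within the correlation length. Turnpike estimates under displacement monotonicity are given in \cite{CZ}, and a central limit theorem for mean field games in \cite{DLR}. We know of no earlier scaling limit of the kind in Proposition \ref{p:clt} for a nonlinear game on a sparse network.

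Several ideas come from elsewhere. The statements are modeled on the theory of uniformly convex gradient interfaces: the random walk representation \cite{HS}, the coupling construction of stationary gradients \cite{FS}, the Gaussian limits \cite{NS,GOS}, and quantitative homogenization \cite{AD}. That theory concerns reversible dynamics with an explicit local drift, whereas our drift is nonlocal and is defined through a forward-backward system. The energy identity is a version of the monotonicity method \cite{PW}. The gain of integrability in the Appendix is Meyers' argument \cite{Me}, and the iteration over scales is in the spirit of \cite{AL}.

\section{Linearized equations and comparison}

We take the $W^i$ to be two-sided. Let $\mathcal F_t$ be generated by their increments up to time $t$, and put $\E_t=\E[\,\cdot\,|\mathcal F_t]$. Let $\Hs$ be the Hilbert space of square-integrable progressive processes on the time interval under consideration. For a sequence $y$ we write $\nabla y^i=y^{i+1}-y^i$, and $|y|$, $|y|_1$ for its norms in $\ell^2$, $\ell^1$.

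Constants $c,C$ depend only on $\lambda,\Lambda,\sigma$, the Lipschitz constant of $V''$, and exponents that have been fixed. We write
\[
Y=\OO(b)\qquad\text{if}\qquad\|Y\|_q\le C(q)\,b\quad\text{for every }q<\infty .
\]
Such bounds can be summed, integrated, multiplied and conditioned.

We also play the game on other intervals $[s,T]$, from $\mathcal F_s$-measurable square-integrable states whose gaps are bounded in $L^2$. The game started from $(\rho i)_{i\in\mathbb Z}$ is the \emph{standard game} with slope $\rho$. Results for $[0,T]$ carry over to any interval by translation in time.

The cost of player $i$ is strongly convex in $\alpha^i\in\Hs$. Her best response therefore exists, is unique, and is characterized by
\begin{equation}\label{eq:foc}
\alpha^i_t=\E_t\int_t^TV'(g^i_r)\dd r .
\end{equation}
Call an adapted process $y$ on $[s,T]$ \emph{regular} if $y_s\in L^2$, its paths are $C^1$, and $\dot y_t-\int_s^t\A y_r\dd r$ is a square-integrable martingale for some $\A y\in\Hs$. For deterministic $y$, $\A y=\ddot y$. Given progressive coefficients $a^i\in[\lambda,\Lambda]$, consider the linear system
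\begin{equation}\label{eq:lin}
\A u^i+a^i\nabla u^i=-f^i,\qquad\dot u^i_T=0 .
\end{equation}
Unless stated otherwise, $f=0$. By \eqref{eq:foc}, the difference of two equilibria driven by the same noise solves \eqref{eq:lin}, with $a^i$ equal to the average of $V''$ between the two gaps. With $v=\dot u$ and $w=\nabla u$, It\^o's formula gives, up to a martingale,
\begin{equation}\label{eq:en}
\mathrm d(v^iw^i)=\Big(-a^i(w^i)^2-f^iw^i+\tfrac12(v^{i+1})^2-\tfrac12(v^i)^2-\tfrac12(\nabla v^i)^2\Big)\dd t .
\end{equation}

\begin{prop}\label{p:wp}
The map from $\alpha^{i+1}$ to the best response $\alpha^i$ is a contraction of $\Hs$ with constant at most $1-c/(1+T^2)$. The equilibrium exists and is unique. It is the limit, as $M\to\infty$, of the equilibria of the truncated games in which $\alpha^M=0$. In the standard game, $(X^i-\rho i,\alpha^i)$ is a function, not depending on $i$, of the increments of $(W^{i+j})_{j\ge0}$ on $[0,T]$. In particular $\E g^i_t=\rho$.
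\end{prop}

\begin{proof}
Let $v^{i+1}$ be the difference of two controls and $v^i$ the difference of the best responses. Since $w^i_0=0=v^i_T$, \eqref{eq:en} gives $\|v^i\|_\Hs^2+2\lambda\|w^i\|_\Hs^2\le\|v^{i+1}\|_\Hs^2$. By \eqref{eq:foc}, $\|v^i\|_\Hs\le\Lambda T\|w^i\|_\Hs$. This proves the contraction property. The other assertions follow from Picard iteration in $\ell^\infty(\mathbb Z;\Hs)$.
\end{proof}

We solve \eqref{eq:lin} on $[s,T]$ only for data $u_s=z$ that are constant for large $i$. We set $u^i$ equal to that constant for large $i$ and proceed downward in $i$. Each step is a strongly convex quadratic minimization, so it has a unique solution. If $z=0$ and $u^i=f^i=0$ for large $i$, then summing \eqref{eq:en} over $i\ge k$ gives
\begin{equation}\label{eq:stab}
\E_s\int_s^T\Big((\dot u^k)^2+\lambda\sum_{i\ge k}(\nabla u^i)^2\Big)\dd t\le\frac1\lambda\,\E_s\int_s^T\sum_{i\ge k}(f^i)^2\dd t .
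\end{equation}

For the data $z=\one_{\{j\}}$ define $P_{s,t}(i,j):=u^i_t$ and $Q_s(i,j):=\dot u^i_s$. These matrices are upper triangular. For $z=\one_{(i+n,\infty)}$ define $K_s(i,n):=\dot u^i_s$; we check below that this is the gain of Section 1. By linearity and uniqueness, every solution satisfies
\begin{equation}\label{eq:flow}
\dot u_t=Q_tu_t,\qquad (Q_tz)^i=\sum_{n\ge0}K_t(i,n)\nabla z^{i+n},\qquad P_{s,t}=P_{r,t}P_{s,r}\quad(s\le r\le t).
\end{equation}
We call $U$ a \emph{supersolution} at $i$ if $\A U^i+a^i\nabla U^i\le0$ and $\dot U^i_T\ge0$.

\begin{prop}\label{p:comp}
Let $u$ be a solution and $U$ a supersolution at $i$ on $[s,T]$. If $U^{i+1}\ge u^{i+1}$ on $[s,T]$ and $U^i_s\ge u^i_s$, then $U^i\ge u^i$ on $[s,T]$. Nondecreasing data give solutions that are nondecreasing in $i$. The bounds \eqref{eq:sandwich} hold, $P_{s,t}$ is a stochastic matrix, and
\begin{equation}\label{eq:tail}
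\sum_{j>i+n}P_{s,t}(i,j)\le C(t-s)(1+n)^{-1/2}e^{-cn/(1+T^2)} .
\end{equation}
\end{prop}

\begin{proof}
The process $y=U^i-u^i$ satisfies $\A y\le a^iy$, $y_s\ge0$ and $\dot y_T\ge0$. Hence
\[
0\le\E[y^-_T\dot y_T]=\E\int_s^T\big(y^-\A y-\one_{\{y<0\}}\dot y^2\big)\dd t\le-\E\int_s^T\one_{\{y<0\}}\dot y^2\dd t .
\]
So $y^-$ is constant, and thus zero. The same argument applies to $y=w^i=\nabla u^i$ by downward induction, because $\A w^i=a^iw^i-a^{i+1}w^{i+1}$.

Now take step data. The solution with $a\equiv\Lambda$ is nondecreasing in $i$, so it is a supersolution for every $a$. Likewise the solution with $a\equiv\lambda$ is a subsolution. Comparing, and differentiating at $t=s$, gives \eqref{eq:sandwich}. The solution with $a\equiv\Lambda$ is concave in $t$. Hence the solution with data $\one_{(i+n,\infty)}$ satisfies $u^i_t\le(t-s)K^\Lambda_{T-s}(n)$. Constants are solutions, so this $u^i_t$ equals $1-\sum_{j\le i+n}P_{s,t}(i,j)$. The remaining claims follow from \eqref{eq:Kbar} in the Appendix.
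\end{proof}

Comparison also shows that $P_{0,t}$ has a positive diagonal. So $Q_t=\dot P_{0,t}P_{0,t}^{-1}$ has a version with continuous entries, which we use. The rows of $Q_t$ are bounded in $\ell^1$ by \eqref{eq:sandwich}. We also need a bound on $\ell^2$.

\begin{prop}\label{p:l2}
The operator norm of $Q_s$ on $\ell^2(\mathbb Z)$ is at most $C$.
\end{prop}

\begin{proof}
Take $s=0$ and $u^i_t=P_{0,t}(i,j)$. Put $\kappa=\lambda/16$, $\beta=\kappa/\Lambda$ and
\[
\psi_n(t)=\frac{(n+1)^{1-\beta}}{n+1+\kappa t^2}.
\]
For $n\ge1$ write $N=n+1$, $y=\kappa t^2/N$ and $R=N(1+y)\ge2$. Using $(1-1/N)^{1-\beta}\le1-(1-\beta)/N$, we obtain for every $a\in[\lambda,\Lambda]$
\[
a(\psi_n-\psi_{n-1})\ge aN^{1-\beta}\frac{(1-\beta)y-\beta}{R(R-1)}\ge\frac{N^{1-\beta}}{R^2}(8\kappa y-2\kappa)\ge\frac{N^{1-\beta}}{R^2}\,2\kappa\,\frac{3y-1}{1+y}=\ddot\psi_n .
\]
Thus $U^{j-n}_t=\psi_n(t)+\psi_n(2T-t)$ is a supersolution at each $j-n<j$. Also $u^j_t\le\cosh(\sqrt\lambda(T-t))/\cosh(\sqrt\lambda T)\le U^j_t$. Therefore $u^{j-n}\le2(n+1)^{-\beta}$.

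For $i<j-n$, compare $u^i$ with $2(n+1)^{-\beta}$ times the solution with data $\one_{[j-n,\infty)}$. With $n=\lfloor m/2\rfloor$ this gives $0\le Q_0(j-m,j)\le Cm^{-1/2-\beta}$ for $m\ge1$. The part of $Q_0$ with $2^k\le j-i<2^{k+1}$ thus has column sums at most $C2^{k(1/2-\beta)}$. By \eqref{eq:sandwich} its row sums are at most $C2^{-k/2}$. Schur's test bounds its norm by $C2^{-k\beta/2}$, which is summable in $k$. The diagonal is bounded.
\end{proof}

From now on $P,Q,K$ refer to the coefficients $a^i=V''(g^i)$. Displace the players beyond $i+n$ at time $s$, as in Section 1. Their controls do not change. The difference quotient of the states solves \eqref{eq:lin} with step data, so it lies in $[0,1]$, and its coefficients converge uniformly to $V''(g)$. By \eqref{eq:stab} and \eqref{eq:foc}, the difference quotient of $\alpha^i_s$ converges in $L^2$ to $K_s(i,n)$. So the two definitions of the gain agree.

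\begin{prop}\label{p:conc}
In the standard game,
\begin{equation}\label{eq:CO}
X^i_t-\E X^i_t=\sigma\sum_j\int_0^t\E_s[P_{s,t}(i,j)]\dd W^j_s .
\end{equation}
Moreover, for every finite interval $I\subset\mathbb Z$,
\begin{equation}\label{eq:conc}
\sum_{i\in I}(g^i_t-\rho)=\OO(|I|^{1/2}),\qquad\alpha^i_t-\E\alpha^i_t=\OO(1).
\end{equation}
\end{prop}

\begin{proof}
Consider the players $i,\dots,M$ of the truncated game. Let $b(t,x)$ be their initial actions when that game starts from a deterministic point $x$ at time $t$. The difference quotient argument above shows that $b(t,\cdot)$ is $C^1$ with bounded Jacobian. By uniqueness, $\mathrm dX=b(t,X)\dd t+\sigma\dd W$, and the Jacobian at $X_t$ is the matrix $Q_t$ of the truncated game. Hence the Malliavin derivative $D^j_sX^i_t$ is $\sigma$ times the entry $(i,j)$ of its matrix $P_{s,t}$ \cite[Section 2.2]{Nu}. These entries converge as $M\to\infty$ by \eqref{eq:stab}, and their squares sum over $j$ to at most one. By closability, $D^j_sX^i_t=\sigma P_{s,t}(i,j)$ in the infinite game. The Clark--Ocone formula gives \eqref{eq:CO}. By \eqref{eq:foc}, the corresponding integrand for $\alpha^i_t$ is $\sigma\E_s[(Q_tP_{s,t})(i,j)]$.

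Let $z$ be a bounded progressive process on $[r,T]$ with finitely many nonzero coordinates, and let $Z=\E_r\int_r^T|z_s|^2\dd s$. Put
\[
u_t=\int_r^tP_{s,t}z_s\dd s,\qquad v_t=Q_tu_t,\qquad w=\nabla u .
\]
Superposing the equations \eqref{eq:lin}, we find that $\dot w=\nabla v+\nabla z$ and that $v$ has drift $-aw+Qz$. Also $w_r=v_T=0$. Apply It\^o's formula to $\sum_{i\ge k}v^iw^i$. Compared with \eqref{eq:en}, the new terms are
\[
\sum_{i\ge k}\big((Qz)^iw^i+v^i\nabla z^i\big)=\sum_{i\ge k}\big((Qz)^iw^i-z^{i+1}\nabla v^i\big)-v^kz^k .
\]
Young's inequality and Proposition \ref{p:l2} give
\[
\E_r\int_r^T\Big((v^k)^2+\sum_{i\ge k}\big((w^i)^2+(\nabla v^i)^2\big)\Big)\dd t\le CZ .
\]
Integrating the derivative of $(w^i)^2$ from $r$ yields $\E_r\sum_{i\ge k}(w^i_t)^2\le CZ$. Integrating that of $(\E_rv^k_t)^2$ from $T$ yields $(\E_rv^k_t)^2\le CZ$.

Let $\sigma\Gamma_s$ be the Clark--Ocone integrand of $|I|^{-1/2}\sum_{i\in I}g^i_t$ or of $\alpha^k_t$. We have shown that $(\E_r\int_r^t\langle\Gamma_s,z_s\rangle\dd s)^2\le CZ$. Choosing for $z$ finitely many coordinates of $\Gamma\one_{[r,t]}$ gives $\E_r\int_r^t|\Gamma_s|^2\dd s\le C$ for every $r\le t$. By iterated conditioning, $\E(\int_0^t|\Gamma_s|^2\dd s)^m\le m!\,C^m$. The Burkholder--Davis--Gundy inequality now gives \eqref{eq:conc}.
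\end{proof}

\section{Correctors and Catalan functions}

We first show that the gaps forget both ends of the time interval.

\begin{prop}\label{p:turn}
Let $g$ and $\tilde g$ be the gaps of two standard games with slope $\rho$, driven by the same noise. Let $J$ be the intersection of their time intervals. Then
\begin{equation}\label{eq:turn}
\E(g^i_t-\tilde g^i_t)^2\le\frac C{1+\operatorname{dist}(t,\partial J)},\qquad t\in J .
\end{equation}
If $J=[s,s+\ell]$ and $I\subset\mathbb Z$ is a finite interval, then
\begin{equation}\label{eq:loc}
\frac1{|I|\ell}\,\E_s\int_J\sum_{i\in I}(g^i_t-\tilde g^i_t)^2\dd t=\OO(\ell^{-1}+|I|^{-1/2}).
\end{equation}
\end{prop}

\begin{proof}
Let $w=g-\tilde g$ and $v=\alpha-\tilde\alpha-\E[\alpha-\tilde\alpha]$. The means do not depend on $i$. So \eqref{eq:en} holds on $J$, with the averaged coefficient $a$ and with $f^i=-\E[a^0w^0]$. By \eqref{eq:conc}, $f$ is bounded and $v^i,w^i=\OO(1)$.

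Put $e(t)=\E[v^0_tw^0_t]$. Shift invariance and $\E w^0=0$ give
\[
\dot e=-\E[a^0(w^0)^2]-\tfrac12\E(\nabla v^0)^2\le-ce^2 .
\]
Integrate this inequality backward from $t$ if $e(t)>0$, and forward if $e(t)<0$. We get $|e(t)|\le C/\operatorname{dist}(t,\partial J)$. When this distance is at least $2$, it follows that
\begin{equation}\label{eq:turn2}
\E\int_{t-1}^t\big((w^0)^2+(\nabla v^0)^2\big)\dd r\le C/\operatorname{dist}(t,\partial J).
\end{equation}
Since $\dot w=\nabla v$, this proves \eqref{eq:turn}.

For \eqref{eq:loc}, sum \eqref{eq:en} over $I$, and let $k=1+\max I$. Then
\[
\lambda\,\E_s\int_J\sum_I(w^i)^2\dd t\le\sum_I\big(v^i_sw^i_s-\E_s[v^i_{s+\ell}w^i_{s+\ell}]\big)+\E_s\int_J\Big(C\Big|\sum_Iw^i\Big|+(v^k)^2\Big)\dd t .
\]
By \eqref{eq:conc}, the right side is $\OO(|I|+\ell|I|^{1/2})$.
\end{proof}

As the time interval increases to $\mathbb R$, the gaps therefore converge in $L^2$ to a field $\gamma^i_t$. It is stationary in $(i,t)$. It is ergodic in $i$, being a shift-covariant function of the independent $W^i$. By \eqref{eq:turn2} the drifts converge too, so $\gamma^i$ is a continuous semimartingale with quadratic variation $2\sigma^2\dd t$. By the occupation times formula, the law of $\gamma^i_t$ is absolutely continuous. The limit in Proposition \ref{p:gain} is $\Phi(\rho)=\E V'(\gamma^0_0)$.

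Next we construct correctors by varying the slope. On an interval $[s,s+\ell]$, let $\tilde X$ and $\tilde X_\eta$ be the standard equilibria with slopes $\rho$ and $\rho+\eta$, where $0<|\eta|\le1$. Let $a_\eta$ be the average of $V''$ between their gaps, and define
\begin{equation}\label{eq:cordef}
y^i=\frac{\tilde X^i_\eta-\tilde X^i}\eta-i,\qquad\chi=y-\E y,\qquad m_\eta=1+\nabla\chi,\qquad\varepsilon_\eta(t)=\E[(a^0_\eta m^0_\eta)_t].
\end{equation}
These processes are independent of $\mathcal F_s$, and $\eta m_\eta$ is the difference of the gaps. By \eqref{eq:foc} and \eqref{eq:conc},
\begin{equation}\label{eq:cor}
\A\chi=\varepsilon_\eta-a_\eta m_\eta,\qquad\chi_s=\dot\chi_s=\dot\chi_{s+\ell}=0,\qquad\dot\chi^i_t=\OO(1/|\eta|),\qquad\chi^i_t=\OO(\ell/|\eta|).
\end{equation}
Proposition \ref{p:comp}, applied to the truncated games, shows that $m_\eta\ge0$. Since $\E m_\eta=1$, we have $\varepsilon_\eta\in[\lambda,\Lambda]$.

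For a shift-covariant family $F$ write $[F]_p^p=\ell^{-1}\E\int_s^{s+\ell}|F^0_t|^p\dd t$. In Appendix \ref{a:meyers} we find $p>2$, depending only on $\Lambda/\lambda$, such that $\theta:=1-2/p\le1/4$ and, uniformly in $\ell,\eta,\eta'$,
\begin{equation}\label{eq:meyers}
[m_\eta]_p\le C,\qquad[m_\eta-m_{\eta'}]_2\le C\,[(a_\eta-a_{\eta'})m_{\eta'}]_2 .
\end{equation}

\begin{prop}\label{p:phi}
The function $\Phi$ is $C^1$, $\varepsilon=\Phi'(\rho)\in[\lambda,\Lambda]$, and
\begin{equation}\label{eq:eps}
[\varepsilon_\eta-\varepsilon]_2^2\le C\big(|\eta|^{2\theta}+\eta^{-2}\ell^{-1}\log(2+\ell)\big).
\end{equation}
\end{prop}

\begin{proof}
Let $D_\eta=(\Phi(\rho+\eta)-\Phi(\rho))/\eta$. By \eqref{eq:turn}, $[\varepsilon_\eta-D_\eta]_2^2\le C\eta^{-2}\ell^{-1}\log(2+\ell)$. Hence $D_\eta\in[\lambda,\Lambda]$.

Since $V''$ is Lipschitz, $[a_\eta-a_{\eta'}]_2\le C(|\eta|+|\eta'|)$. For $|F|\le\Lambda$, H\"older's inequality gives $[Fm_{\eta'}]_2\le[F]_{2/\theta}[m_{\eta'}]_p\le C[F]_2^\theta$. So \eqref{eq:meyers} implies $[a_\eta m_\eta-a_{\eta'}m_{\eta'}]_2\le C(|\eta|+|\eta'|)^\theta$. Letting $\ell\to\infty$, we get the same bound for $|D_\eta-D_{\eta'}|$. Thus the continuous functions $D_\eta$ converge to $\Phi'$ at the rate $|\eta|^\theta$, uniformly in $\rho$.
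\end{proof}

From now on a bar refers to the system \eqref{eq:lin} with the constant coefficient $a\equiv\varepsilon=\Phi'(\rho)$. The matrices $\bar P_{s,t}$ are convolutions with probability distributions. They commute with $\nabla$ and contract $\ell^1$ and $\ell^\infty$.

\subsection{Proof of Proposition \ref{p:gain}}

Only \eqref{eq:main} remains to be proved. Take $i=0$, move the origin of time to $t$, and let $\tau$ be the remaining horizon. We may assume that $n$ is large. We may also assume that $\tau\ge n^{1/3}$, since otherwise both gains are at most $C\exp(-cn^{1/3})$ by \eqref{eq:sandwich} and \eqref{eq:Kbar}. Set
\[
\delta=\theta/24,\qquad d=\lceil n^{1-\delta}\rceil,\qquad\ell=\min(\tau,n^{1/2+\delta}),\qquad\eta=n^{-1/8},\qquad I=[-d,n+d].
\]

\emph{Step 1: a smoothed step.} Let $z$ increase from $0$ to $1$ across either $[n-d,n]$ or $[n,n+d]$, with $|\nabla z^i|\le C/d$ and $|\nabla^2z^i|\le C/d^2$. Let $u$ and $\bar u$ be the solutions with data $z$.

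If $\ell=\tau$, let $\zeta\equiv1$. Otherwise let $\zeta$ be a smooth cutoff that equals $1$ on $[0,\ell/2]$ and $0$ on $[3\ell/4,\tau]$, with $|\dot\zeta|^2+|\ddot\zeta|\le C\ell^{-2}$. Put $\psi=\zeta\nabla\bar u$. Then
\begin{equation}\label{eq:psi}
|\psi^i|\le Cd^{-1},\qquad|\dot\psi^i|\le Cd^{-3/2},\qquad|\ddot\psi^i|+|\nabla\psi^i|\le Cd^{-2}.
\end{equation}
Indeed, $\nabla\ddot{\bar u}=-\varepsilon\nabla^2\bar u$. The bound on $\nabla\dot{\bar u}=\bar Q\nabla\bar u$ follows from \eqref{eq:flow} and \eqref{eq:Kbar}, since $|\nabla^2\bar u^i|\le Cd^{-2}$ and $|\nabla^2\bar u|_1\le C/d$.

With $\omega^2=\varepsilon/n$, the function $(1-1/n)^{i-n-d}\cosh(\omega(\tau-t))/\cosh(\omega\tau)$ solves the barred equation. By comparison it dominates $1-\bar u^i_t$, so
\begin{equation}\label{eq:late}
0\le\nabla\bar u^i_t\le1-\bar u^i_t\le Ce^{-ct/\sqrt n},\qquad i\in I .
\end{equation}

\emph{Step 2: a two-scale expansion.} Take $\chi$ and $m=m_\eta$ from \eqref{eq:cordef} on $[0,\ell]$, and put $U=\bar u+\chi\psi$. By \eqref{eq:cor}, $U_0=z$, $\dot U_0=\dot{\bar u}_0$ and $\dot U_\tau=0$. Also $U^i=u^i=1$ for $i\ge n+d$. A direct computation shows that $f:=\A U+a\nabla U$ is given by
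\begin{align*}
f^i={}&(1-\zeta)(a^i-\varepsilon)\nabla\bar u^i+\psi^i\big((a^i-a^i_\eta)m^i+\varepsilon_\eta-\varepsilon\big)\\
&+2\dot\chi^i\dot\psi^i+\chi^i\ddot\psi^i+a^i\chi^{i+1}\nabla\psi^i .
\end{align*}
Write $\langle F\rangle=(|I|\ell)^{-1}\E_0\int_0^\ell\sum_IF^i\dd t$. We have $|a^i-a^i_\eta|\le C(|g^i-\tilde g^i|+\eta m^i)$. So \eqref{eq:loc} and \eqref{eq:meyers} give $\langle(a-a_\eta)^2\rangle=\OO(n^{-1/4})$. Since $m$ is independent of $\mathcal F_0$, H\"older's inequality gives
\[
\langle(a-a_\eta)^2m^2\rangle\le C\langle(a-a_\eta)^2\rangle^\theta=\OO(n^{-6\delta}).
\]
By \eqref{eq:eps}, $\langle(\varepsilon_\eta-\varepsilon)^2\rangle\le Cn^{-6\delta}$. By \eqref{eq:cor} and \eqref{eq:psi}, the last three terms of $f^i$ are $\OO(d^{-1}n^{-3/8+2\delta})$. By \eqref{eq:late}, the first term contributes less than any power of $n$ to the integral below. Therefore
\[
F:=\E_0\int_0^\tau\sum_{i\ge-d}(f^i)^2\dd t=\OO(n\ell d^{-2}n^{-6\delta})=\OO(n^{-1/2-3\delta}).
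\]

\emph{Step 3: the initial velocity.} The error $e=u-U$ solves \eqref{eq:lin} with zero data and source $f$. Put $x^k(t)=\E_0\dot e^k_t$ for $k\ge-d$. By \eqref{eq:stab} and the equation,
\[
\int_0^\tau(x^k)^2\dd t\le CF,\qquad\sum_{k\ge-d}\int_0^\tau(\dot x^k)^2\dd t\le CF .
\]
Since $x^k(\tau)=0$, we have $x^k(0)^2\le2\int_0^\tau|x^k\dot x^k|\dd t$. So for $I'=[0,d]$ and for $I'=[-d,0]$,
\[
\min_{k\in I'}|\dot u^k_0-\dot{\bar u}^k_0|\le C(d^{-1/2}F)^{1/2}=\OO(n^{-1/2-\delta}).
\]

Monotonicity lets us pass from some $k$ to $k=0$. We have $\nabla u\ge0$, and $z=0$ on $[-d,d]$. Hence $\dot u^k_0$ is nondecreasing in $k\in[-d,d]$. For the first choice of $z$ we have $z\ge\one_{(n,\infty)}$, and for all $k\in[0,d]$,
\[
K_0(0,n)\le\dot u^0_0\le\dot u^k_0,\qquad\dot{\bar u}^k_0\le K^\varepsilon_\tau(n-2d).
\]
For the second choice we have $z\le\one_{(n,\infty)}$, and for all $k\in[-d,0]$,
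\[
K_0(0,n)\ge\dot u^0_0\ge\dot u^k_0,\qquad\dot{\bar u}^k_0\ge K^\varepsilon_\tau(n+2d).
\]
Finally, $|K^\varepsilon_\tau(n\pm2d)-K^\varepsilon_\tau(n)|\le Cn^{-1/2-\delta}$ by \eqref{eq:Kbar}. This proves \eqref{eq:main}. \hfill$\square$

\section{Transition probabilities and fluctuations}

The matrices $P_{s,t}$ are the transition probabilities of a Catalan Markov chain in a random environment. Proposition \ref{p:gain} controls the tails of its jumps. We now deduce a pointwise estimate.

\begin{prop}\label{p:kernel}
For every $\nu>0$, uniformly in $0\le s\le s+t\le T$, $i\in\mathbb Z$ and $n\ge0$,
\begin{equation}\label{eq:kernel}
P_{s,s+t}(i,i+n)=\OO\big((1+t)(1+t^2+n)^{-3/2+\nu}\big).
\end{equation}
\end{prop}

\begin{proof}
Move the origin of time to $s$, let $\tau=T-s$, and put $u^i_t=P_{0,t}(i,0)$. For an integer $d\ge1$ let $Z^{(d)}$ be the solution with data $\min(1,(2-|i|/d)^+)$. In $[0,\tau]\times\{i\le0\}$ define a box and its closed exterior,
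\[
B_d=\{t\le c_0\sqrt d\text{ and }i\ge-d\},\qquad E_d=\{t\ge c_0\sqrt d\text{ or }i\le-d\}.
\]
By \eqref{eq:tail} we can fix $c_0\in(0,1]$ so that $Z^{(d)}\ge1/2$ on $B_d$.

\emph{Step 1: one change of scale.} Let $d\le d'\le2d^{1+\delta/4}$ and $Z=Z^{(d)}$. Duhamel's formula reads $Z_t-\bar Z_t=\int_0^tP_{r,t}(Q_r-\bar Q_r)\bar Z_r\dd r$. For $i\ge-d'$ it gives
\[
|Z^i_t-\bar Z^i_t|\le\int_0^t\xi_r\dd r,\qquad\xi_r:=\max_{-d'\le k\le2d}\big|((Q_r-\bar Q_r)\bar Z_r)^k\big| .
\]
We have $|\nabla\bar Z^k|\le1/d$ and $|\nabla\bar Z|_1\le2$. By \eqref{eq:flow} and \eqref{eq:sandwich}, $\xi_r\le Cd^{-1/2}$ almost surely. By \eqref{eq:main}, each term in the maximum is $\OO(d^{-1/2-\delta})$. Using a high moment to bound the maximum, we get $\xi_r=\OO(d^{-1/2-3\delta/4})$.

Hence $\Xi:=\int_0^{\tau\wedge\sqrt{d'}}\xi_r\dd r=\OO(d^{-\delta/2})$, and $(\Xi-d^{-\delta/4})^+=\OO(d^{-M})$ for every $M$. Define
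\[
U_t:=\int_0^t\E_r(\Xi-d^{-\delta/4})^+\dd r=\OO(t\,d^{-M}).
\]
This process does not depend on $i$, and its derivative is a nonnegative martingale. So it is a supersolution. For $1\le t\le\tau\wedge\sqrt{d'}$ and $r\in[t-1,t]$ we have $\int_0^{t-1}\xi\le d^{-\delta/4}+\dot U_r$. Integrate in $r$ and use the almost sure bound on the last unit of time. This gives $\int_0^t\xi\le Cd^{-\delta/4}+U_t$, which also holds for $t\le1$.

On $B_{d'}\cap E_{d'}$ we have $\bar Z\le Cd/d'$, by \eqref{eq:Pbar} if $d'\ge4d$ and trivially otherwise. Also $d^{-\delta/4}\le2d/d'$ and $Z^{(d')}\ge1/2$ there. Thus
\begin{equation}\label{eq:step}
Z^{(d)}\le C(d/d')Z^{(d')}+U\qquad\text{on }B_{d'}\cap E_{d'} .
\end{equation}

Suppose that $u\le AZ^{(d)}+S$ on $E_d$, where $A>0$ is a constant and $S$ is a nonnegative supersolution. We claim that
\begin{equation}\label{eq:step2}
u\le CA(d/d')Z^{(d')}+AU+S\qquad\text{on }E_{d'} .
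\end{equation}
On $B_{d'}\cap E_{d'}$ this follows from \eqref{eq:step}. The right side is a nonnegative supersolution, and $u^1=0$. So we can apply Proposition \ref{p:comp} downward in $i$, first on $[c_0\sqrt{d'},\tau]$ for $-d'\le i\le0$ (if this interval is nonempty), and then on $[0,\tau]$ for $i<-d'$. This proves the claim.

\emph{Step 2: iteration.} We may assume that $D:=\lfloor(t^2+n)/8\rfloor\ge1$. Fix $k_*$ with $(1+\delta/4)^{-k_*}\le\nu$, and let $d_k=\lceil D^{(1+\delta/4)^{k-k_*}}\rceil$ for $0\le k\le k_*$. Start from $u\le Z^{(d_0)}$ and apply \eqref{eq:step2} $k_*$ times. Since $(t,-n)\in E_D$, we obtain
\[
u^{-n}_t\le CD^{\nu-1}(Z^{(D)}_t)^{-n}+\OO(tD^{-2}).
\]
It remains to see that $(Z^{(D)}_t)^{-n}\le CtD^{-1/2}$. If $n\le t^2$, this holds because $Z^{(D)}\le1$. If $n>t^2$, then $n\ge4D$ and it follows from \eqref{eq:tail}.
\end{proof}

For small $\nu$, summing \eqref{eq:kernel} along a row or a column gives
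\begin{equation}\label{eq:sq}
\sum_jP_{s,s+t}(0,j)^2+\sum_iP_{s,s+t}(i,0)^2=\OO\big((1+t)^{-2+4\nu}\big).
\end{equation}
The next estimate says that only the first part of the evolution of a perturbation feels the random environment.

\begin{prop}\label{p:mass}
Let $\phi$ be a deterministic row vector with entries in $[-1,1]$. For $\ell\ge1$ and $0\le s\le s+\ell\le t\le T$,
\begin{equation}\label{eq:mass}
\E_s(\phi P_{s,t})(j)-\E_s(\phi\bar P_{s+\ell,t}P_{s,s+\ell})(j)=\OO(\ell^{-\delta/3}).
\end{equation}
\end{prop}

\begin{proof}
Take $j=0$ and use the notation $u$, $\tau$ of the previous proof. By telescoping over dyadic times, it suffices to show that for $1\le L\le L'\le\min(2L,\tau)$,
\begin{equation}\label{eq:dyad}
\E_0|u_{L'}-\bar P_{L,L'}u_L|_1=\OO(L^{-\delta/3}).
\end{equation}

We first bound $\nabla u$. Let $\zeta$ be a cutoff supported in $[L/2,4L]$ and equal to $1$ on $[L,2L]$, with $|\dot\zeta|\le C/L$. Put
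\[
A_0=\E_0\int_{L/2}^{4L\wedge\tau}|u|^2\dd t,\qquad A_1=\E_0\int_0^\tau\zeta^2|\dot u|^2\dd t,\qquad A_2=\E_0\int_0^\tau\zeta^4|\nabla u|^2\dd t .
\]
All sums over $i$ converge by \eqref{eq:tail}. It\^o's formula for $\zeta^4\langle\dot u,\nabla u\rangle$ and \eqref{eq:en} give $A_2\le CL^{-1}(A_1A_2)^{1/2}$. It\^o's formula for $\zeta^2\langle u,\dot u\rangle$ gives $A_1\le C(A_0A_2)^{1/2}+CL^{-1}(A_0A_1)^{1/2}$. There are no boundary terms, because $\dot u_\tau=0$. Combining these inequalities with \eqref{eq:sq}, we get
\[
A_2\le CL^{-4}A_0=\OO(L^{-5+4\nu}).
\]

Let $D=\lceil L^{2+\delta}\rceil$. The vector in \eqref{eq:dyad} equals $\int_L^{L'}\bar P_{r,L'}(Q_r-\bar Q_r)u_r\dd r$ and vanishes for $i>0$. All the matrices are triangular. So its $\ell^1$ norm on $[-D,0]$ is at most
\[
\int_L^{L'}\sum_{k=-D}^0\Theta^k_r\,|\nabla u^k_r|\dd r,\qquad\Theta^k_r:=\sum_{m=0}^D|K_r(k-m,m)-K^\varepsilon_{\tau-r}(m)| .
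\]
By \eqref{eq:main}, $\Theta^k_r=\OO(D^{1/2-\delta})$. By the Cauchy--Schwarz inequality, the conditional expectation of this integral is
\[
\OO\big((LD)^{1/2}D^{1/2-\delta}L^{-5/2+2\nu}\big)=\OO(L^{-\delta+2\nu}).
\]

For the remaining indices, \eqref{eq:kernel} shows that $u_L$ and $u_{L'}$ have mass $\OO(LD^{-1/2+\nu})$ on $\{i<-D/2\}$, and that $|u_L|_1=\OO(L^{2\nu})$. By \eqref{eq:tail}, $\bar P_{L,L'}$ moves at most a fraction $CLD^{-1/2}$ of the mass by more than $D/2$. So both vectors in \eqref{eq:dyad} have mass $\OO(L^{-\delta/2+3\nu})$ on $\{i<-D\}$. Taking $\nu=\delta/18$ proves \eqref{eq:dyad}.
\end{proof}

\subsection{Proof of Proposition \ref{p:var}}

By \eqref{eq:CO}, Jensen's inequality and \eqref{eq:sq} with $\nu=1/8$,
\[
\operatorname{Var}(X^i_t)\le\sigma^2\int_0^t\E\sum_jP_{s,t}(i,j)^2\dd s\le C\int_0^\infty(1+r)^{-3/2}\dd r .
\]
The right side is finite and does not depend on $T,t,i$. \hfill$\square$

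\subsection{Proof of Proposition \ref{p:clt}}

\emph{Step 1: the effective volatility.} Define
\[
h^j_s(\ell):=\E_s\sum_iP_{s,s+\ell}(i,j).
\]
This is the expected total displacement of the chain, after a time $\ell$, per unit shock to player $j$. Shift invariance turns the expected column sum into an expected row sum, so $\E h^j_s(\ell)=1$. By \eqref{eq:kernel}, and by \eqref{eq:mass} with $\phi\equiv1$,
\begin{equation}\label{eq:h}
h^j_s(\ell)=\OO(1)\quad(\ell\ge0),\qquad h^j_s(\ell')-h^j_s(\ell)=\OO(\ell^{-\delta/3})\quad(\ell'\ge\ell\ge1).
\end{equation}

Fix $s,j,\ell$. We claim that $h^j_s(\ell)$ converges in every $L^q$ as the time interval of the game increases to $\mathbb R$. Let $u$ and $\tilde u$ be the $j$th columns of $P_{s,\cdot}$ for two games, both defined on $[s,s+L]$. Their entries and time derivatives are bounded by $C$. The difference $e=u-\tilde u$ satisfies $e_s=0$ and
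\[
\A e^i=a^ie^i-a^ie^{i+1}-(a^i-\tilde a^i)\nabla\tilde u^i .
\]
Let $\|y\|_*^2=\E\int_s^{s+L}\exp(-\sqrt\lambda(t-s))\,y_t^2\dd t$. It\^o's formula for $\exp(-\sqrt\lambda(t-s))\,e^i\dot e^i$ and Young's inequality give
\[
\|e^i\|_*^2+\|\dot e^i\|_*^2\le C\big(\exp(-\sqrt\lambda L)+\|e^{i+1}\|_*^2+\|a^i-\tilde a^i\|_*^2\big).
\]
The last term tends to zero by \eqref{eq:turn}. By downward induction from $e^{j+1}=0$, each entry $P_{s,s+\ell}(i,j)$ converges in $L^2$. The bound \eqref{eq:kernel} controls the sum over $i$ and the higher moments, which proves the claim.

Call the limit $H^j_s(\ell)$. By \eqref{eq:h}, $H^j_s:=\lim_{\ell\to\infty}H^j_s(\ell)$ exists in every $L^q$. The field $H$ has mean one, is stationary in $(j,s)$, and is ergodic in $j$. We define
\[
\sigma_*^2:=\sigma^2\,\E(H^0_0)^2\in[\sigma^2,\infty).
\]

\emph{Step 2: convergence.} Let $\phi(i)=G(i/T^2)$ and $t=rT$. Put $\psi^j_s=\E_s(\phi P_{s,t})(j)$ and $\bar\psi_s=\phi\bar P_{s,t}$. By \eqref{eq:CO},
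\begin{equation}\label{eq:Y}
Y_T(r,G)=\sigma T^{-3/2}\sum_j\int_0^t\psi^j_s\dd W^j_s .
\end{equation}
Fix $r'\in(0,r)$ and let $s=r'T$. We have $|\bar\psi^k_{s+\ell}-\bar\psi^j_{s+\ell}|\le C_G\min(1,|k-j|/T^2)$ and $\bar\psi_s=\bar\psi_{s+\ell}\bar P_{s,s+\ell}$. For fixed $\ell$, \eqref{eq:kernel} and \eqref{eq:tail} therefore give
\[
\sup_j\big\|\E_s(\bar\psi_{s+\ell}P_{s,s+\ell})(j)-h^j_s(\ell)\,\bar\psi^j_s\big\|_2\to0,\qquad T\to\infty .
\]
Both $s$ and $T-s$ tend to infinity, so $\|h^j_s(\ell)-H^j_s(\ell)\|_2\to0$ by Step 1. Using \eqref{eq:mass} and then letting $\ell\to\infty$, we conclude that
\begin{equation}\label{eq:llt}
\sup_j\|\psi^j_s-H^j_s\bar\psi^j_s\|_2\to0 .
\end{equation}

Set $z=\exp(-\xi/T^2)$ in the generating function \eqref{eq:gen}. We see that the distribution $\bar P_{s,t}(0,\cdot)$, rescaled by $T^{-2}$, converges to the law \eqref{eq:S}. Thus $\bar\psi^{\lfloor yT^2\rfloor}_s\to\Psi_{r,G}(r',y)$ locally uniformly in $y$.

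Distant indices do not contribute. For large $A$, $\psi^j_s$ vanishes when $j\le-AT^2$, and \eqref{eq:tail} gives $\sum_{j\ge AT^2}|\psi^j_s|\le C_GT^2e^{-cA}$. All moments of $\psi^j_s$ are bounded by \eqref{eq:h}. Apply the inequality $\sum\E\psi^2\le(\sum\E|\psi|)^{1/2}(\sum\E|\psi|^3)^{1/2}$ on blocks of length $T^2$. We obtain, uniformly in $s$,
\[
T^{-2}\sum_{|j|\ge AT^2}\E(\psi^j_s)^2\le C_Ge^{-cA}.
\]

Now consider two pairs $(r_1,G_1)$ and $(r_2,G_2)$, with integrands $\psi_1$ and $\psi_2$. The preceding estimates and the ergodic theorem for $((H^j_s)^2)_{j}$ give
\[
T^{-2}\sum_j\psi^j_{1,s}\psi^j_{2,s}\to\E(H^0_0)^2\int_{\mathbb R}\Psi_{r_1,G_1}(r',y)\Psi_{r_2,G_2}(r',y)\dd y\qquad\text{in }L^1 .
\]
The left side is bounded in $L^1$ uniformly in $r'$, so we may integrate in $r'$. Hence the brackets of the stochastic integrals \eqref{eq:Y} converge in $L^1$ to \eqref{eq:cov}.

Every linear combination of values of $Y_T$ is thus the terminal value of a continuous martingale whose terminal bracket converges in probability to a constant. By the Dambis--Dubins--Schwarz theorem, it converges in law to the centered Gaussian with that variance. For the linear-quadratic game we have $P=\bar P$ and $H\equiv1$, which gives the second assertion.

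\emph{Step 3: strict inequality.} Suppose that $\sigma_*=\sigma$, so that $H\equiv1$. By \eqref{eq:flow}, for $0<r\le1/2$,
\[
h^0_s(r+\ell)-h^0_s(r)=\E_s\sum_k\big(h^k_{s+r}(\ell)-1\big)P_{s,s+r}(k,0).
\]
By \eqref{eq:kernel}, the $L^1$ norm of the right side is at most $C\|h^0_{s+r}(\ell)-1\|_2$. Let the time interval increase to $\mathbb R$, and then let $\ell\to\infty$. We find that $H^0_s(r)=1$. The same argument gives $H^0_s(2r)=1$.

On the other hand, let $u^i_t=P_{s,t}(i,0)$. Summation by parts gives $\sum_i\A u^i=\sum_i(a^i-a^{i-1})u^i$. For $t\in[s,s+2r]$, \eqref{eq:tail} gives $\E\sum_{i\ne0}u^i_t=1-\E u^0_t\le Cr$, and \eqref{eq:conc} gives $\|a^i_t-a^i_s\|_2\le C\sqrt r$. Integrating twice in time, we obtain
\[
\big\|h^0_s(2r)-2h^0_s(r)+1-r^2(a^0_s-a^{-1}_s)\big\|_1\le Cr^{5/2}.
\]
Let the time interval increase to $\mathbb R$, divide by $r^2$, and let $r\to0$. We get $V''(\gamma^0_s)=V''(\gamma^{-1}_s)$ almost surely. By ergodicity, $V''(\gamma^0_s)$ is almost surely constant. Since $\gamma^0_s$ has a density, some level set of $V''$ has positive measure. \hfill$\square$

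\medskip
Finally, we return to the periodic network. Index $N\ge2$ players by $-N/2<i\le M:=\lfloor N/2\rfloor$, and let the gap of the last player be $X^{M-N+1}+N\rho-X^M$. For $\rho=0$ and quadratic $V$, this is the periodic game behind \cite{FFI} with zero terminal cost.

\begin{cor}\label{c:ring}
Under \eqref{eq:V}, the $N$-player periodic game has a unique open-loop Nash equilibrium. For any fixed $\nu>0$, the conclusions of Propositions \ref{p:var} and \ref{p:clt} hold for it in the regime $T\ge1$, $N\ge T^{2+\nu}$.
\end{cor}

\begin{proof}
The contraction in Proposition \ref{p:wp} gives existence and uniqueness. In this proof, constants may also depend on $V'(\rho)$. By strong convexity, the best response to the zero control has norm at most $CT^2$. So all equilibrium controls, on the ring and on the chain, have norm at most $CT^4$. The best response maps of the two games coincide for $i<M$. Hence, for $|i|\le N/4$, the states differ in $L^2$ by at most $CT^5e^{-cN/T^2}$. This is bounded, and it is smaller than any power of $T$ as $T\to\infty$. By symmetry, all players on the ring have the same variance.
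\end{proof}

\section{Appendix}

\subsection{Estimates for the Catalan functions}

Let $a\equiv\varepsilon\in[\lambda,\Lambda]$, $\tau=T-s$ and $\omega=\sqrt{\varepsilon(1-z)}$. By \eqref{eq:lin}, the function $\mathcal G_t(z)=\sum_n\bar P_{s,s+t}(0,n)z^n$ solves $\ddot{\mathcal G}=\omega^2\mathcal G$ with $\mathcal G_0=1$ and $\dot{\mathcal G}_\tau=0$. Thus
\begin{equation}\label{eq:gen}
\mathcal G_t(z)=\frac{\cosh((\tau-t)\omega)}{\cosh(\tau\omega)}=\frac{e^{-t\omega}+e^{-(2\tau-t)\omega}}{1+e^{-2\tau\omega}} .
\end{equation}
The function $-\dot{\mathcal G}_0=\omega\tanh(\tau\omega)$ is the generating function of the solution of \eqref{eq:ric}, as in \cite{FFI}. Divide it by $1-z$ and use $\tanh(x)/x=\sum_{k\ge0}2/(x^2+(k+\frac12)^2\pi^2)$. This gives
\[
K^\varepsilon_\tau(n)=\frac2\tau\sum_{k\ge0}(1+\mu_k)^{-n-1},\qquad\mu_k=\frac{(k+\frac12)^2\pi^2}{\varepsilon\tau^2}.
\]
Comparison with an integral gives $K^\varepsilon_\tau(n)\le C(1+n)^{-1/2}$, and a matching lower bound for $1\le n\le\tau^2$. We can factor out $(1+\mu_0)^{-n/2}$, and the sequence is decreasing and convex in $n$. Therefore
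\begin{equation}\label{eq:Kbar}
K^\varepsilon_\tau(n)\le\frac{Ce^{-cn/(1+\tau^2)}}{(1+n)^{1/2}},\qquad0\le K^\varepsilon_\tau(n)-K^\varepsilon_\tau(n+1)\le\frac C{(1+n)^{3/2}} .
\end{equation}

Now let $z=e^{\sqrt{-1}x}$ with $|x|\le\pi$. Then $|\arg\omega|\le\pi/4$, $|\omega|$ is comparable to $|x|^{1/2}$, and $|1+e^{-2\tau\omega}|\ge c$. It follows that
\[
|\mathcal G_t|\le Ce^{-ct|x|^{1/2}},\qquad|\partial_x\mathcal G_t|\le C|x|^{-1/2}\big(te^{-ct|x|^{1/2}}+\tau e^{-c\tau|x|^{1/2}}\big).
\]
The first bound has integral at most $C/(1+t^2)$, and the second has integral at most $C$. Fourier inversion, with and without an integration by parts, gives
\begin{equation}\label{eq:Pbar}
\bar P_{s,s+t}(i,i+n)\le\frac C{1+t^2+n} .
\end{equation}

\subsection{Higher integrability of the correctors}\label{a:meyers}

We prove \eqref{eq:meyers} using two theorems of Blunck. A power-bounded operator $R$ is called \emph{analytic} if $\sup_kk\|(I-R)R^k\|<\infty$.
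\begin{itemize}
\item If $R$ is analytic on $L^2$ and power-bounded on $L^q$, $2<q<\infty$, then it is analytic on $L^p$ for $2<p<q$ \cite{B2}.
\item If $R$ is a positivity-preserving analytic contraction of $L^p$, $1<p<\infty$, then convolution with $((I-R)R^k)_{k\ge0}$ is bounded on $\ell^p(\mathbb N;L^p)$ \cite[Theorem 1.2]{B1}.
\end{itemize}

Let $L^p$ refer to the progressive $\sigma$-field on $[s,s+\ell]\times\Omega$. On $\Hs=L^2$ put $(\mathcal Jx)_t=\int_s^tx_r\dd r$, so that $(\mathcal J^*x)_t=\E_t\int_t^{s+\ell}x_r\dd r$. The solution of $\Lambda y-\A y=\Lambda x$ with $y_s=\dot y_{s+\ell}=0$ is $y=Rx$, where
\[
R=\Lambda\mathcal J\mathcal J^*(I+\Lambda\mathcal J\mathcal J^*)^{-1}.
\]
This operator is self-adjoint with spectrum in $[0,1)$, so it is analytic on $L^2$. By Proposition \ref{p:comp}, $0\le x\le1$ implies $0\le Rx\le1$. So $R$ preserves positivity, and by interpolation it has norm less than one on $L^p$ for $2\le p<\infty$. Define
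\[
(\mathcal TF)^i:=-F^i+\sum_{k\ge0}(I-R)R^kF^{i+k}.
\]

By the two theorems and translation invariance, $\mathcal T$ is bounded on $\ell^4(\mathbb Z;L^4)$. The bound is universal, because any countable direct sum of such operators $R$ satisfies the same hypotheses. On $\ell^2(\mathbb Z;L^2)$, the Fourier transform and the spectral theorem turn $\mathcal T$ into multiplication by $r(z-1)/(1-rz)$, with $0\le r<1$ and $|z|=1$. This has modulus at most one, since $|1-rz|^2=(1-r)^2+r|1-z|^2$. By the Riesz--Thorin theorem there is $p\in(2,8/3]$, depending only on $\Lambda/\lambda$, for which the norm $N_p$ of $\mathcal T$ on $\ell^p(\mathbb Z;L^p)$ satisfies
\[
(1-\lambda/\Lambda)N_p\le1-\lambda/(2\Lambda).
\]

The series defining $\mathcal T$ converges geometrically. Given a shift-covariant family $F$, apply these bounds to $F\one_{[0,M]}$, divide by $M$ and let $M\to\infty$. We get $[\mathcal TF]_p\le N_p[F]_p$ and $[\mathcal TF]_2\le[F]_2$.

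Put $b_\eta=1-a_\eta/\Lambda\in[0,1-\lambda/\Lambda]$ and $F=1-b_\eta m_\eta$. The process $y$ in \eqref{eq:cordef} satisfies $\A y=-a_\eta m_\eta$, which can be written as $y^i=R(y^{i+1}+F^i)$. Iterating gives $\nabla y=\mathcal TF$. Since $\mathcal T1=0$,
\[
m_\eta=1-\mathcal T(b_\eta m_\eta).
\]
By \eqref{eq:conc}, $[m_\eta]_p$ is finite. The identity then gives $[m_\eta]_p\le2\Lambda/\lambda$. Subtracting the identities for $\eta$ and $\eta'$ gives
\[
[m_\eta-m_{\eta'}]_2\le(1-\lambda/\Lambda)[m_\eta-m_{\eta'}]_2+[(b_\eta-b_{\eta'})m_{\eta'}]_2 .
\]
This proves \eqref{eq:meyers}.

\end{document}
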